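# Lower bounds for parallel variable distribution with the previous step as forget-me-not direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study parallel variable distribution on $m$ processors for positive definite quadratic functionals, with exact local solutions and with the previous step as forget-me-not direction. Let the block Jacobi preconditioned matrix have its spectrum in $[\lambda,8]$. Without the forget-me-not term, $O(1/\lambda)$ iterations gain one digit of accuracy. We show that the term can make the method slower by a factor of order $m$. In the worst case over problems, starting points and initial directions, the number of iterations per digit is of order $m/\lambda$. This holds for synchronization by a line search ($m\ge3$), where we find the exact convergence factor, and for optimal synchronization ($m\ge4$, $\lambda<1/4$). If the synchronization also minimizes over the forget-me-not space, the order is $\min\{m,1/\lambda\}/\lambda$ ($m\ge8$, $\lambda$ small). This last lower bound applies to all three synchronizations, even when the initial direction is zero.

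*MSC:* 65F10; 65K05

*Keywords:* Parallel variable distribution; Space decomposition methods; Linear least squares; Block Jacobi; Lower bounds

## 1. Introduction

This paper concerns the speed of a parallel method for minimizing

$$f(x)=\tfrac12x^TAx-b^Tx,\qquad x\in\mathbf R^n, \tag{1.1}$$

where $A$ is symmetric positive definite (SPD). Full rank linear least squares problems are of this form.

In the *parallel variable distribution* (PVD) method of Ferris and Mangasarian [4], each of $m$ processors minimizes $f$ over its own block of variables. It may also move each other block along the corresponding part of a *forget-me-not direction* $s^k$. Renaut [9] studied the method without this term, called PVD0, for least squares problems. Frommer and Renaut [5] treated PVD as a space decomposition method and proved linear convergence for every choice of $s^k$. Their bound deteriorates with $m$. They point out that it is weaker in this respect than a bound obtained by Solodov [10] for a particular direction. They also report that Dennis and Steihaug [3] advocate

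$$s^k=x^k-x^{k-1} \tag{1.2}$$

as a nearly optimal choice for least squares problems. Since the conjugate gradient method also uses the previous step, one might expect (1.2) to remove the dependence on $m$, and perhaps to give a square root dependence on the condition number.

We show that in the worst case it does neither. Let $\lambda$ be a lower bound for the spectrum of the block Jacobi preconditioned matrix. For $m\ge4$ and $\lambda<1/4$ we give an explicit problem with $2m$ unknowns, and starting data, on which PVD with optimal synchronization reduces $f-\min f$ by exactly the factor $1-8\lambda/\lfloor m/2\rfloor$ in every step. From the same starting point, PVD0 has factor at most $1/4$. This example uses a nonzero $s^0$. A second construction, for $m\ge8$ and small $\lambda$, works with $s^0=0$ and also defeats a stronger synchronization. For each synchronization considered, our lower and upper bounds agree up to an absolute constant in the number of iterations. We know of no earlier lower bound for PVD with (1.2) on quadratic functionals.

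The closest earlier result is that of Knyazev and Lashuk [7]: conjugate gradients can be as slow as steepest descent if an adversary chooses a new preconditioner in each step. Here the matrix and the blocks are fixed, so all variation must be produced by the method itself. The idea of disproving acceleration by a periodic or self-similar trajectory has been used for general strongly convex functions, for the heavy-ball method in [6] and for subspace methods with memory in [8].

Section 2 states the algorithm, the upper bounds and a reduction used in all examples. Section 3 treats the line search and the optimal strategy, and Section 4 the stronger synchronization and the start $s^0=0$. Section 5 compares the results with earlier work. An auxiliary lemma is proved in the appendix.

## 2. Space decomposition with a forget-me-not term

Let $\mathbf R^n=W_1\oplus\dots\oplus W_m$ be a decomposition into coordinate subspaces, with Euclidean projectors $R_i$. Let $D=\sum_iR_iAR_i$ be the block diagonal of $A$. We assume

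$$\operatorname{spec}(D^{-1}A)\subseteq[\lambda,\Lambda],\qquad 0<\lambda\le1\le\Lambda. \tag{2.1}$$

We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, and $\langle x,y\rangle_A=x^TAy$. If $x^*$ is the minimizer and $e^k=x^k-x^*$, then $f(x^k)-f(x^*)=\frac12\|e^k\|_A^2$. As in [5], put

$$W^k=\operatorname{span}\{R_1s^k,\dots,R_ms^k\},\qquad V_i^k=W_i+W^k.$$

**Algorithm 1** (*PVD with the previous step*). Choose $x^0$ and $s^0$. For $k=0,1,\dots$:

1. For $i=1,\dots,m$, let $d_i^k$ minimize $f(x^k+d)$ over $d\in V_i^k$ (local minimization).
2. Let $x^{k+1}$ minimize $f$ over $x^k+Z^k$ (synchronization).
3. Set $s^{k+1}=x^{k+1}-x^k$.

We consider three choices of $Z^k$.

(i) The *line search* strategy: $Z^k=\operatorname{span}\{d_1^k+\dots+d_m^k\}$.

(ii) The *optimal* strategy of [5]: $Z^k=\operatorname{span}\{d_1^k,\dots,d_m^k\}$.

(iii) The *augmented* strategy: $Z^k=\operatorname{span}\{d_1^k,\dots,d_m^k\}+W^k$.

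PVD0 is the same iteration with $s^k=0$ for all $k$. In every case the new error is characterized by

$$e^{k+1}-e^k\in Z^k,\qquad e^{k+1}\perp_AZ^k. \tag{2.2}$$

The following upper bounds come from the usual steepest descent argument.

**Proposition 2.1** (Upper bounds). *Assume (2.1). For any $s^k$ and each of the three strategies,*

$$\|e^{k+1}\|_A\le\frac{L-\lambda}{L+\lambda}\,\|e^k\|_A \tag{2.3}$$

*holds with $L=m$. If $s^k=0$, it holds with $L=\Lambda$. For the augmented strategy it holds with $L=\min\{m,\Lambda/\lambda\}$.*

**Proof.** We drop the index $k$. Let $P_U$ be the $A$-orthogonal projector onto $U$, and let $F=\sum_iP_{V_i}$. Then $\sum_id_i=-Fe$. Since $V_i\supseteq W_i$ and $\sum_iP_{W_i}=D^{-1}A$, the spectrum of $F$ lies in $[\lambda,m]$. If $s=0$, it lies in $[\lambda,\Lambda]$. The admissible step $-2Fe/(L+\lambda)$ gives the first two claims.

Let $Q=I-P_W$. As $F=mI$ on $W$, the range of $Q$ is invariant under $F$. For $x$ in this range we can write $P_{V_i}x=Qy_i$, where $y_i\in W_i$ is $D$-orthogonal to $R_is$ and hence to $W$. Then

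$$\|Qy_i\|_A^2=\min_{w\in W}\|y_i-w\|_A^2\ge\lambda\|y_i\|_D^2,$$

and therefore

$$\langle x,Fx\rangle_A=\sum_i\|Qy_i\|_A^2\ge\frac\lambda\Lambda\Big\|\sum_iy_i\Big\|_A^2\ge\frac\lambda\Lambda\|Fx\|_A^2.$$

So the eigenvalues of $F$ on the range of $Q$ are at most $\Lambda/\lambda$. The error $(I-2F/(L+\lambda))Qe$ is admissible for the augmented strategy, which gives the last claim. □

Our examples are built from groups of blocks that all behave alike. Let $\mathbf 1\in\mathbf R^q$ be the vector of ones. Let $\Pi_0=\mathbf 1\mathbf 1^T/q,\ \Pi_1,\dots,\Pi_J$ be orthogonal projectors with sum $I_q$, such that $\Pi_l$ has rank $n_l\ge1$ and constant diagonal $n_l/q$. Given SPD matrices $M_0,\dots,M_J\in\mathbf R^{p\times p}$, we call

$$A=\frac1q\sum_{l=0}^J\frac1{n_l}\,\Pi_l\otimes M_l$$

a *cluster* of $q$ blocks of dimension $p$. Put $T=\sum_{l=0}^JM_l$. For an SPD matrix $M$ define

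$$S_\sigma(M)=M-\frac{M\sigma\sigma^TM}{\sigma^TM\sigma}\quad(\sigma\ne0),\qquad S_0(M)=M.$$

**Lemma 2.2.** *A cluster has the following properties.*

(i) *The eigenvalues of $D^{-1}A$ are those of $(q/n_l)T^{-1}M_l$, $l=0,\dots,J$. Moreover, $\|\mathbf 1\otimes u\|_A^2=u^TM_0u$.*

(ii) *Let $e=\mathbf 1\otimes u$ and $s=\mathbf 1\otimes\sigma$, and let $t$ be the solution of*

$$M_0(u+t)+\sum_{l=1}^JS_\sigma(M_l)\,t=0. \tag{2.4}$$

*Then $\sum_id_i=q\,\mathbf 1\otimes t$, and $\langle\mathbf 1\otimes y,d_i\rangle_A=y^TM_0t$ for all $y$ and $i$.*

(iii) *In the same situation, $P_We=\mathbf 1\otimes u^\parallel$, where $u^\parallel$ is the $M_0$-orthogonal projection of $u$ onto $\operatorname{span}\{\sigma\}$.*

**Proof.** Every diagonal block of $A$ equals $T/q^2$, and $A(\mathbf 1\otimes y)=q^{-1}\mathbf 1\otimes M_0y$. Since $W=\mathbf R^q\otimes\sigma$, this gives (i) and (iii).

For (ii), put $t_0=t$ and $t_l=M_l^{-1}S_\sigma(M_l)t$ for $l\ge1$. Each $t_l-t$ is a multiple of $\sigma$. With $\iota_i$ the $i$th unit vector of $\mathbf R^q$, the vector

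$$d=q\sum_{l=0}^J\Pi_l\iota_i\otimes t_l$$

thus lies in $q\,\iota_i\otimes t+W\subseteq V_i$. The gradient after this correction is

$$A(e+d)=\frac1q\mathbf 1\otimes M_0(u+t)+\sum_{l=1}^J\frac1{n_l}\Pi_l\iota_i\otimes S_\sigma(M_l)t.$$

Its $i$th block vanishes by (2.4). Each $S_\sigma(M_l)t$ is orthogonal to $\sigma$, and by (2.4) so is $M_0(u+t)$. Hence the gradient is orthogonal to $V_i$, and $d=d_i$. Both formulas now follow from $\Pi_l\mathbf 1=0$ for $l\ge1$. □

Suppose that a cluster is a direct summand of a larger matrix. Then the local problems split accordingly. Part (ii) describes the component of $d_i$ in the cluster when block $i$ belongs to it. For every other $i$ this component is $-\mathbf 1\otimes u^\parallel$, by (iii).

## 3. Lower bounds for the line search and the optimal strategy

In this section we use *planar clusters*, for which $p=2$, $J=1$, $\Pi_1=I-\Pi_0$, $M_0=I$ and $M_1=\operatorname{diag}(\mu_1,\mu_2)$. They exist for every $q\ge2$. The eigenvalues of $D^{-1}A$ are

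$$\frac q{1+\mu_j}\quad\text{and}\quad\frac q{q-1}\cdot\frac{\mu_j}{1+\mu_j},\qquad j=1,2. \tag{3.1}$$

For $\sigma=(\xi_1,\xi_2)\ne0$ write $u=u^\parallel+u^\perp$, with parts parallel and orthogonal to $\sigma$. By Lemma A.1(ii), the solution of (2.4) is

$$t=-u^\parallel-\frac{u^\perp}{1+\Phi(\sigma)},\qquad\frac1{\Phi(\sigma)}=\frac1{|\sigma|^2}\Big(\frac{\xi_1^2}{\mu_2}+\frac{\xi_2^2}{\mu_1}\Big). \tag{3.2}$$

All $m$ processors remove the same component $u^\parallel$, which limits the total weight that the synchronization can give to their corrections. The task is to find trajectories on which this component reappears, with the right size, in every step.

### 3.1. The line search strategy

**Theorem 3.1** (Exact factor for the line search). *Let $m\ge3$ and $0<\lambda\le1$. There are a problem satisfying (2.1) with $\Lambda=2$ and vectors $x^0\ne x^*$, $s^0$ such that Algorithm 1 with the line search strategy gives*

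$$\|e^k\|_A=\Big(\frac{m-\lambda}{m+\lambda}\Big)^k\|e^0\|_A\qquad\text{for all }k\ge0.$$

**Proof.** Take the direct sum of a planar cluster with $q=m-1$ and $\mu_1=\mu_2=q/\lambda-1$, and one scalar block with matrix $1$. By (3.1) the eigenvalues of $D^{-1}A$ are $\lambda$, $1$ and $(q-\lambda)/(q-1)\in[1,2]$.

Let $e=(\mathbf 1\otimes u,v)$, and let $s$ have the same form with both parts nonzero. By Lemma 2.2 and (3.2),

$$\sum_id_i=-\big(\mathbf 1\otimes(mu^\parallel+\lambda u^\perp),\ mv\big).$$

Put $\rho=(m-\lambda)/(m+\lambda)$. If

$$|u^\parallel|^2+v^2=\frac\lambda m|u^\perp|^2, \tag{3.3}$$

then the exact step length is $2/(m+\lambda)$, and the new error is given by

$$u'=\rho(u^\perp-u^\parallel),\qquad v'=-\rho v. \tag{3.4}$$

Identify $\mathbf R^2$ with $\mathbf C$. Choose $z$ with $|z|=1$ and $\operatorname{Re}z=(1+\rho)/2$, and define for $k\ge-1$

$$u^k=(\rho z)^k,\qquad v^k=(-\rho)^k\Big(\frac{1-\rho}{2(1+\rho)}\Big)^{1/2}.$$

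Let $e^k=(\mathbf 1\otimes u^k,v^k)$ and $s^0=e^0-e^{-1}$. By self-similarity it suffices to check (3.3) and (3.4) at $k=0$. With $\sigma=u^0-u^{-1}$ we have

$$(u^1+\rho u^0)\cdot\sigma=\operatorname{Re}\,[(1+z)(\rho-z)]=(1+\operatorname{Re}z)(1+\rho-2\operatorname{Re}z)=0.$$

The vector $u^1-\rho u^0$ is orthogonal to $u^1+\rho u^0\neq0$, so it is parallel to $\sigma$. Hence $u^\parallel=(1-z)/2$ and $u^\perp=(1+z)/2$, which gives (3.4). Also $|u^\parallel|^2=(1-\rho)/4$ and $|u^\perp|^2=(3+\rho)/4$. Since $\lambda/m=(1-\rho)/(1+\rho)$, (3.3) follows. □

### 3.2. The optimal strategy

The optimal strategy has $m$ free weights, so the new error must be orthogonal to each correction separately. We achieve this with two clusters which run through the same trajectory, one step apart.

**Theorem 3.2** (Lower bound for the optimal strategy). *Let $m\ge4$ and $0<\lambda<1/4$. There are a problem with $n=2m$ satisfying (2.1) with $\Lambda=2$ and vectors $x^0\ne x^*$, $s^0$ such that Algorithm 1 with the optimal strategy gives*

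$$\|e^k\|_A^2=\Big(1-\frac{8\lambda}{\lfloor m/2\rfloor}\Big)^k\|e^0\|_A^2\qquad\text{for all }k\ge0.$$

*From the same $x^0$, PVD0 with the optimal strategy gives $\|e^k\|_A^2\le4^{-k}\|e^0\|_A^2$.*

**Proof.** *The matrix.* Put $q_1=\lfloor m/2\rfloor$, $q_2=\lceil m/2\rceil$, $r=1-8\lambda/q_1\in(0,1)$ and $B=(9-r)(1+r)$. Let $A$ be the direct sum of two planar clusters with $q_1$ and $q_2$ blocks, both with

$$\mu_1=\frac B{6(1-r)}-1=\frac{3+14r-r^2}{6(1-r)},\qquad\mu_2=\frac{9+r}{3+r}\,\mu_1.$$

Since $9\le B\le16$, we have $\frac12\le\mu_1\le\mu_2\le3\mu_1$ and

$$\frac3{2(1-r)}\le1+\mu_j\le\frac8{1-r}.$$

As $q_2\le3q_1/2$, the two kinds of eigenvalues in (3.1) lie in $[\lambda,8\lambda]$ and $[1/3,2]$, respectively. So (2.1) holds with $\Lambda=2$.

*One step.* Let cluster $g\in\{1,2\}$ carry the error $\mathbf 1\otimes u_g$ and the direction $\mathbf 1\otimes\sigma_g\ne0$. Write $\Phi_g=\Phi(\sigma_g)$, and assume that $P=|u_1^\parallel|^2+|u_2^\parallel|^2>0$. We claim that the next error $e'$ has the parts $\mathbf 1\otimes u_g'$, provided that

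(a) $(u_g')^\parallel=-3u_g^\parallel$ for $g=1,2$;

(b) $\sum_gu_g'\cdot(u_g'-u_g)=0$;

(c) $u_g'\cdot u_g^\perp=3P(1+\Phi_g)$ for $g=1,2$.

By (c), $u_g^\perp\ne0$. As the blocks are two-dimensional, (a) gives

$$u_g'-u_g=-4u_g^\parallel-\frac{\gamma_g}{1+\Phi_g}u_g^\perp$$

for some numbers $\gamma_g$. Inserting this into (b) yields $12P-3P(\gamma_1+\gamma_2)=0$, so $\gamma_1+\gamma_2=4$. By Lemma 2.2 and (3.2), it follows that $e'-e=\sum_i\alpha_id_i$, with $\alpha_i=\gamma_g/q_g$ for $i$ in cluster $g$. For such $i$ we also have

$$\langle e',d_i\rangle_A=-u_1'\cdot u_1^\parallel-u_2'\cdot u_2^\parallel-\frac{u_g'\cdot u_g^\perp}{1+\Phi_g}=3P-3P=0.$$

By (2.2) this proves the claim.

*The trajectory.* Let $H=\operatorname{diag}(1,-1)$ and $h^2=(9+r)/(r(1-r))$. Define

$$y^0=(h,1),\qquad y^1=(rh,-3),\qquad y^{k+2}=rHy^k\quad(k\in\mathbf Z),$$

and $\sigma^k=y^k-y^{k-1}$. Put

$$e^k=\big(\mathbf 1\otimes y^k,\ \mathbf 1\otimes r^{-1/2}y^{k+1}\big),\qquad s^0=e^0-e^{-1}.$$

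Passing from $k$ to $k+1$ exchanges the data of the two clusters, applies $H$ to one of them, and multiplies both by $\sqrt r$. Hence $\|e^{k+1}\|_A^2=r\|e^k\|_A^2$. Conditions (a)–(c) are invariant under these operations, so we need only check them at $k=0$.

Here $\sigma^0$ is a nonzero multiple of $(0,1)$, while $\sigma^1=-((1-r)h,4)$ and $\sigma^2=(0,3-r)$. Therefore

$$|\sigma^1|^2=B/r,\quad y^1\cdot\sigma^1=3-r,\quad y^2\cdot\sigma^1=-3(3-r),\quad y^2\cdot\sigma^2=-r(3-r).$$

This gives (a), (b) and

$$P=1+\frac{(3-r)^2}B=\frac{2(9+r)}B.$$

In the first cluster, $\Phi_1=\mu_1$ and $u_1'\cdot u_1^\perp=rh^2=3P(1+\mu_1)$. In the second,

$$u_2'\cdot u_2^\perp=u_2'\cdot u_2+3|u_2^\parallel|^2=(rh^2+3)+3(P-1)=3P(2+\mu_1),$$

and (3.2) gives

$$\frac1{\Phi_2}=\frac{(1-r)(3+r)+16r}{B\mu_1}=\frac{6(1-r)}B=\frac1{1+\mu_1}.$$

Thus (c) holds in both clusters, and $(e^k)$ is the error sequence of Algorithm 1.

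*PVD0.* For $s=0$ the clusters do not interact, and (2.4) gives $t=-(I+M_1)^{-1}u$. By Lemma 2.2(ii) and (2.2), the optimal strategy performs an exact line search along $t$ in each cluster. The condition number of $I+M_1$ is at most $3$, so each step at least halves $|u|$. □

Algorithm 1 and the spectrum of $D^{-1}A$ are invariant under block diagonal changes of variables. In both theorems, $s^0$ can therefore be any prescribed vector whose blocks are all nonzero, for instance the vector of ones.

## 4. Lower bound for the augmented strategy and the start $s^0=0$

The examples above depend on a nonzero $s^0$ and on the common component $-P_{W^k}e^k$ of the corrections. The augmented strategy can weight that component separately. We now give an example in which it vanishes in every step, and convergence is nevertheless slow.

**Theorem 4.1** (Lower bound for all three strategies). *There are absolute constants $\lambda_0,C>0$ with the following property. Let $m\ge8$ and $0<\lambda\le\lambda_0$. Then there are a problem satisfying (2.1) with $\Lambda=8$, a vector $x^0\ne x^*$ and $\rho\in(0,1)$ with*

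$$1-\rho^2\le\frac{C\lambda}{\min\{m,1/\lambda\}},$$

*such that Algorithm 1 with $s^0=0$ has the same iterates for all three strategies, and*

$$\|e^k\|_A^2\ge\tfrac12\rho^{2k}\|e^0\|_A^2\qquad\text{for all }k\ge0.$$

*All blocks have dimension at most four.*

The construction rests on Lemma A.1(iii). For small $\eta$, the matrix $S_\sigma(aa^T+\eta I)$ is close to $aa^T$ if $\sigma\perp a$, and close to zero if $\sigma$ is well away from $a^\perp$. The previous step thus switches individual terms of (2.4) on and off. We use this to make the method alternate between two copies of the classical zigzag of steepest descent [1].

**Proof.** We use small absolute constants $0<\eta\le\delta\le1/2$, chosen below. Let $q\ge8$ be a power of two, and let $\rho\in(0,1)$ satisfy

$$q^2(1-\rho^2)\le\eta. \tag{4.1}$$

Constants in $O(\cdot)$ do not depend on $q,\rho,\delta,\eta$.

We build one cluster with $p=4$ and $J=7$. The Sylvester–Hadamard matrix of order $q$ has orthogonal rows with entries $\pm1$, one of which is $\mathbf 1^T$. Divide the other rows into seven sets of at least $q/8$ rows each, and let $\Pi_1,\dots,\Pi_7$ project onto their spans. These projectors have constant diagonal, and $n_l\ge q/8$ for $l\ge1$.

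*The trajectory.* Let $g_0,\dots,g_3$ be the unit vectors of $\mathbf R^4$, with indices taken modulo $4$, and let $Gg_j=g_{j+1}$. For $j\ge0$ put

$$M_0=I-\rho^2G^2,\qquad\sigma^j=\rho^jg_j,\qquad u^j=-\sum_{i>j}\sigma^i.$$

Then $M_0\sigma^j=\sigma^j-\sigma^{j+2}$, and so

$$M_0u^j=-\sigma^{j+1}-\sigma^{j+2},\qquad\text{which is orthogonal to }g_j\text{ and }g_{j-1}. \tag{4.2}$$

We have $u^{j+1}=u^j+\sigma^{j+1}=\rho Gu^j$. Together with (4.2), this gives

$$(u^j)^TM_0u^j=\frac{\rho^{2j+2}}{1-\rho^2}. \tag{4.3}$$

For $u=u^j$ and $\sigma$ a nonzero multiple of $g_j$, the vector $t=\sigma^{j+1}/2$ solves (2.4) exactly when

$$\sum_{l=1}^7S_{g_j}(M_l)\,g_{j+1}=v_j,\qquad v_j:=g_{j+1}+2\rho g_{j+2}+\rho^2g_{j+3}. \tag{4.4}$$

These are four vector equations, indexed by $j=1,\dots,4$.

*The matrices.* We take $M_l=a_la_l^T+\eta I$ for $l=1,\dots,7$. The first four vectors range over the compact convex set

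$$a_j\perp g_j,\qquad|a_j-\bar a_j|\le\delta,\qquad\bar a_j:=g_{j+1}+2g_{j+2}+g_{j+3},\qquad j=1,\dots,4. \tag{4.5}$$

The others, in coordinates numbered $0$ to $3$, are

$$a_5=\sqrt q\,(1,1,-1,-1),\qquad a_6=\sqrt q\,(1,-1,-1,1),\qquad a_7=(2,\xi,-2,\zeta).$$

Note that $a_5a_5^T+a_6a_6^T=2q(I-G^2)$ and $\sum_j\bar a_j\bar a_j^Tg_0=(6,4,2,4)$. The vector $Tg_0=(\tau_0,\tau_1,\tau_2,\tau_3)$ therefore equals

$$(11+2q,\ \ 4+2\xi,\ \ -2-\rho^2-2q,\ \ 4+2\zeta)+O(\delta),$$

where the last term does not depend on $\xi,\zeta$. To prepare the first step, we define $\xi$ and $\zeta$ by the linear equations

$$\tau_3=0,\qquad\rho\tau_1=\tau_2+\rho^2\tau_0. \tag{4.6}$$

They depend continuously on $a_1,\dots,a_4$. By (4.1), $\xi=2+O(\delta)$ and $\zeta=-2+O(\delta)$. We fix $\delta$ so small that, throughout (4.5), we have $\tau_1\ge7$, $0<\tau_0\le12+2q$, and

$$|a_l\cdot g_j|\ge|a_l|/10>0\qquad(1\le j\le4,\ 1\le l\le7,\ l\ne j).$$

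By Lemma A.1(iii), the left side of (4.4) is then $(a_j\cdot g_{j+1})a_j+r_j$. Here $r_j\perp g_j$ depends continuously on $a_1,\dots,a_4$, and $r_j=O(\eta)$. Also $v_j=\bar a_j+O(\eta)$, by (4.1). We can therefore fix $\eta$ so small that

$$(a_j)_{j=1}^4\longmapsto\left(\frac{v_j-r_j}{\sqrt{(v_j-r_j)\cdot g_{j+1}}}\right)_{j=1}^4$$

maps the set (4.5) continuously into itself. By Brouwer's theorem it has a fixed point. At this point $(a_j\cdot g_{j+1})a_j=v_j-r_j$, which is (4.4).

*The iterates.* Put $\theta=\tau_1/\rho$ and $K=\tau_0/\theta$, so that $0<K\le q$. We start from

$$e^0=\mathbf 1\otimes(u^0-Kg_0),\qquad s^0=0.$$

By (4.6) and (4.2),

$$Tg_0=\theta\,\big(K,\ \rho,\ \rho^2(1-K),\ 0\big)=-\theta M_0(u^0-Kg_0).$$

So (2.4) with $\sigma=0$ has the solution $t=g_0/\theta$. By Lemma 2.2(ii), the step $K\,\mathbf 1\otimes g_0$ is a multiple of $\sum_id_i^0$. By (4.2), $\mathbf 1\otimes u^0$ is $A$-orthogonal to every $d_i^0$. Hence $e^1=\mathbf 1\otimes u^0$ for all three strategies.

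Suppose now that $e^{j+1}=\mathbf 1\otimes u^j$ and that $s^{j+1}$ is a nonzero multiple of $\mathbf 1\otimes g_j$. By (4.4), $t=\sigma^{j+1}/2$, so the step $\mathbf 1\otimes\sigma^{j+1}$ is a multiple of the sum of the corrections. By (4.2), $\mathbf 1\otimes u^{j+1}$ is $A$-orthogonal to every correction and to $W^{j+1}=\mathbf R^q\otimes g_j$. By (2.2) it is the next error for all three strategies.

Finally, (4.1) and (4.3) give $K^2\le q^2\le\|e^1\|_A^2$. Thus $\|e^0\|_A^2=\|e^1\|_A^2+K^2\le2\|e^1\|_A^2$, and (4.3) yields $\|e^k\|_A^2\ge\frac12\rho^{2k}\|e^0\|_A^2$.

*The spectrum.* Let $N=(I-G^2)/2$, an orthogonal projector. For an absolute constant $C_1$,

$$M_0=(1-\rho^2)I+2\rho^2N,\qquad\eta I+4qN\preceq T\preceq C_1I+4qN.$$

Put $C_2=C_1+4$. For $l\ge1$ we have $\frac\eta{C_2q}T\preceq\eta I\preceq M_l\preceq T$ and $1\le q/n_l\le8$. For $l=0$, (4.1) gives

$$\frac{q(1-\rho^2)}{C_2}\,T\preceq q(1-\rho^2)I+qN\preceq qM_0\preceq T.$$

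Since $\eta/q\ge q(1-\rho^2)$, Lemma 2.2(i) shows that

$$\operatorname{spec}(D^{-1}A)\subseteq\big[\,q(1-\rho^2)/C_2,\ 8\,\big].$$

*The parameters.* Let $\lambda_0=\eta/(8C_2)$. Let $q$ be the largest power of two not exceeding $\min\{m,\eta/(C_2\lambda)\}$, and define $\rho$ by $1-\rho^2=C_2\lambda/q$. Then $q\ge8$, and (4.1), (2.1) and the stated bound for $1-\rho^2$ all hold.

If $q<m$, add $m-q$ uncoupled scalar blocks with zero initial error. Their corrections equal $-P_{W^k}e^k$, which is zero by Lemma 2.2(iii) and (4.2). So they do not change the iterates. □

## 5. Comparison with earlier work

### 5.1. Worst-case rates and linear least squares

For a given strategy, let $r(m,\lambda)$ be the supremum of $\limsup_k\|e^k\|_A^{2/k}$ over all problems satisfying (2.1) with $\Lambda=8$ and over all $x^0,s^0$. Proposition 2.1 and the three theorems give the following.

**Corollary 5.1.** *Up to absolute constants where $\asymp$ is written, Algorithm 1 has these worst-case rates.*

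| Strategy | Range | $1-r(m,\lambda)$ |
|---|---|---|
| line search | $m\ge3$, $\lambda\le1$ | $=4m\lambda/(m+\lambda)^2$ |
| optimal | $m\ge4$, $\lambda<1/4$ | $\asymp\lambda/m$ |
| augmented | $m\ge8$, $\lambda\le\lambda_0$ | $\asymp\max\{\lambda/m,\lambda^2\}$ |

*If $m\ge8$ and $\lambda\le\min\{\lambda_0,1/m\}$, the order is $\lambda/m$ for all three strategies, even when only $s^0=0$ is allowed.*

For PVD0 the corresponding quantity is at least $\lambda/8$, whatever the value of $m$. The dependence on $m$ in [5, Corollary 3.2] is therefore a real feature of PVD with general directions. It occurs for quadratic functionals, with exact local solutions and optimal synchronization, and with the direction (1.2).

All examples are also full rank least squares problems, with coefficient matrix $A^{1/2}$. They use specially chosen starting points. They do not conflict with the favourable practical experience reported for (1.2), but they show that it cannot be turned into a worst-case guarantee.

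### 5.2. Conjugate gradients and remaining cases

Minimizing over $x^k+\operatorname{span}\{D^{-1}(Ax^k-b),s^k\}$, with (1.2) and $s^0=0$, is the preconditioned conjugate gradient method. It needs $O(\lambda^{-1/2})$ iterations per digit. Equation (2.4) shows how PVD differs on a cluster: the fixed preconditioner $T$ is replaced by $M_0+\sum_{l\ge1}S_\sigma(M_l)$, which depends on the previous step. Theorem 4.1 shows that this dependence alone can destroy the acceleration, as the adversary of [7] does. A related effect is known for multipreconditioned conjugate gradients, where using several local corrections at once generally destroys the short recurrence [2].

Some cases remain open. We have no lower bound for the optimal strategy when $m=2$ or $3$. For the line search and optimal strategies with $s^0=0$ and $m\gg1/\lambda$, our bounds leave a gap between $\lambda^{-2}$ and $m/\lambda$ iterations per digit. We have not treated the selection and convex combination strategies or the multiplicative variant of [5].

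## Appendix A. An auxiliary result

**Lemma A.1.** *Let $M$ be SPD and $|\sigma|=1$.*

(i) *We have $x^TS_\sigma(M)x=\min_c\,(x+c\sigma)^TM(x+c\sigma)$. In particular, $S_\sigma(M)$ is positive semidefinite with range $\sigma^\perp$.*

(ii) *If $M=\operatorname{diag}(\mu_1,\mu_2)$, then $S_\sigma(M)=\Phi(\sigma)(I-\sigma\sigma^T)$, with $\Phi$ as in (3.2).*

(iii) *Let $M=aa^T+\eta I$. If $a\perp\sigma$, then $S_\sigma(M)=aa^T+\eta(I-\sigma\sigma^T)$. Otherwise*

$$\|S_\sigma(M)\|_2\le\eta\Big(1+\frac{|a|}{|a\cdot\sigma|}\Big)^2.$$

**Proof.** Part (i) follows by minimizing over $c$. In (ii), part (i) shows that $S_\sigma(M)$ is a multiple of $I-\sigma\sigma^T$. The factor is the trace, which for $\sigma=(\xi_1,\xi_2)$ equals $\mu_1\mu_2/(\mu_1\xi_1^2+\mu_2\xi_2^2)$. The first case of (iii) follows from $M\sigma=\eta\sigma$. For the second, take $c=-(a\cdot x)/(a\cdot\sigma)$ in (i). □
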